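# The Generalized Minimum Branch Vertices Problem: A Sharp Density Threshold for One Branch Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph whose vertices are partitioned into $k$ clusters, the Generalized Minimum Branch Vertices problem asks for a tree with exactly one vertex in each cluster and as few vertices of degree greater than two as possible. We study the optimum when every two clusters have edge density at least $\alpha$, where $\alpha$ is fixed and $k$ is sufficiently large. We prove that if $\alpha>(3-\sqrt5)/2$, then there is a solution with at most one branch vertex. The constant is best possible: below it an instance can be infeasible, or can have optimum $\lfloor k/2\rfloor-1$. We also prove that $\alpha>4/9$ forces a solution with no branch vertex, while density $0.398$ does not. Hence the limiting threshold for one branch vertex equals the known threshold for feasibility, whereas the threshold for a path lies strictly between those for feasibility and for a cycle.

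**Keywords** Generalized network design · Spanning tree · Branch vertices · Multipartite density

**Mathematics Subject Classification** 05C35 · 05C45 · 90C35

## 1 Introduction

This paper concerns the *Generalized Minimum Branch Vertices* (GMBV) *problem* of Carrabs et al. [1]. The input is a graph whose vertex set is divided into $k$ clusters. One vertex must be selected from each cluster, and the selected vertices must be joined by a tree with the fewest possible branch vertices, that is, vertices of degree at least three. In an optical network, the clusters are local networks and every branch vertex requires a switch. Carrabs et al. studied which vertices and edges occur in feasible solutions, and described facets of the associated polytope. We ask how many switches can be needed when a fixed proportion of the links between every two clusters is available.

For singleton clusters the problem goes back to Gargano et al. [2], and sufficient conditions are stated in terms of degrees. Gargano et al. [3] proved that a connected graph of order $N$ and minimum degree at least $(N-1)/3$ has a spanning tree with at most one branch vertex. DeBiasio and Lo [4] showed that, for $s\ge1$, minimum degree $(\frac1{s+3}+o(1))N$ suffices for at most $s$ branch vertices, and that this is asymptotically optimal. Thus every value of $s$ has its own threshold.

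For clustered graphs, a natural parameter is the least edge density between two clusters, studied by Bondy et al. [5]. Badakhshian et al. [6] constructed infeasible instances whose density tends to $(3-\sqrt5)/2\approx0.382$. They also proved feasibility above density $\frac12-\frac1{4k-6}$, and their tree has at most one branch vertex. Lengler et al. [7] found the same lower bound independently and proved that $(3-\sqrt5)/2$ is the limiting threshold for feasibility. McGuigan [8] proved that $1/2$ is the limiting threshold for a cycle through one vertex of each cluster, and singled out the threshold for a path as an open problem.

We show that, for large $k$, every fixed density above $(3-\sqrt5)/2$ forces a solution with at most one branch vertex. In contrast with [4], the limiting threshold is therefore the same for all $s\ge1$, and one switch suffices as soon as the density guarantees that a network exists. For $s=0$ we place the threshold between $0.398$ and $4/9$. We do not determine its value, but it is neither of the constants found in [7] and [8].

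Section 2 fixes the notation. Section 3 states the theorems and gives the extremal instances. Section 4 describes the structure of dense clustered graphs, and Sect. 5 proves the theorems. Section 6 contains the conclusions. The Appendix proves an embedding lemma stated in Sect. 4.

## 2 Definition of the Problem and Notation

Let $G$ be a graph with nonempty clusters $V_1,\dots,V_k$. We often identify a cluster with its index. A subgraph is *rainbow* if it has at most one vertex in each cluster. A *generalized spanning tree* (*gst*) is a rainbow tree meeting every cluster. We write $b(G)$ for the least number of branch vertices in a *gst*, with $b(G)=\infty$ if there is none. A *spider* is a tree with a specified *center* in which all other vertices have degree at most two.

The *density* of $G$ is
$$d(G)=\min_{i\ne j}\frac{|E(V_i:V_j)|}{|V_i||V_j|},$$
where $E(V_i:V_j)$ is the set of edges between $V_i$ and $V_j$. Throughout,
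$$\rho=\frac{3-\sqrt5}{2},\qquad \varphi=1-\rho .$$
We use the identities $\rho=\varphi^2$, $\ 1-2\rho=\varphi-\rho=\varphi^3$ and $1+\varphi=1/\varphi$.

**Remark 2.1** If two sets contain fractions $x$ and $y$ of two different clusters and $xy>1-d(G)$, then an edge joins them.

## 3 Density Thresholds

**Theorem 3.1** *For every $\varepsilon>0$ there is $k_0$ such that every clustered graph with $k\ge k_0$ clusters and $d(G)\ge\rho+\varepsilon$ satisfies $b(G)\le1$.*

**Theorem 3.2** *For every $\varepsilon>0$ there is $k_0$ such that every clustered graph with $k\ge k_0$ clusters and $d(G)\ge4/9+\varepsilon$ satisfies $b(G)=0$.*

There is no restriction on the sizes of the clusters. The next two propositions show that neither the constant nor the conclusion of Theorem 3.1 can be improved.

**Proposition 3.1** *Let $0<\alpha<\rho$ and let $k$ be sufficiently large. For every graph $G_0$ with $k$ clusters there is a clustered graph $G$ with $d(G)\ge\alpha$ and the same generalized spanning trees. In particular, $b(G)$ can be $\infty$ or $\lfloor k/2\rfloor-1$.*

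*Proof* We start from the construction of [6, 7]. Fix a rational $t\in(\alpha,\rho)$. In each of $V_1,\dots,V_{k-1}$, color a fraction $t$ of the vertices black and the others white. Join all white vertices in different clusters. Let $V_k=\{u_1,\dots,u_{k-1}\}$, and join $u_j$ to all black vertices outside $V_j$. A rainbow tree containing $u_j$ misses $V_j$, so there is no *gst*. The density is $\min\{(1-t)^2,t\frac{k-2}{k-1}\}>\alpha$.

Replace each vertex by sufficiently many copies, and take the disjoint union with $G_0$, cluster by cluster. The density remains at least $\alpha$, and every *gst* lies in $G_0$. Finally, $G_0$ may be edgeless, or a tree on $k$ vertices with $\lfloor k/2\rfloor-1$ branch vertices. □

**Proposition 3.2** *For every $k\ge12$ there is a graph with $k$ clusters, $d(G)=0.398$ and $b(G)\ge1$.*

*Proof* Let $V_1=\{u\}$. Every other cluster has 1000 vertices, colored as follows.

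| Cluster | white | red | green | blue |
|---|---|---|---|---|
| $V_2$ | 602 | 398 | 0 | 0 |
| $V_3,V_4,V_5$ | 602 | 90 | 308 | 0 |
| $V_6,\dots,V_k$ | 602 | 90 | 116 | 192 |

Join $u$ to all red, green and blue vertices. Join two other vertices in different clusters if

- both are white, or both are blue;
- both are red and one lies in $V_2$; or
- both are green and at least one lies in $V_3\cup V_4\cup V_5$.

Any two of $V_2,\dots,V_k$ span at least $602^2+308\cdot116=398132$ edges, so $d(G)=0.398$.

Suppose that a *gst* is a path. It contains $u$, so it has no white vertex. Deleting $u$ leaves at most two paths, each of one color. The one meeting $V_2$ is red and has at most three vertices, so it misses one of $V_3,V_4,V_5$. The other is therefore a single red vertex or a green path, and a green rainbow path has at most seven vertices. Thus $k\le11$. □

**Corollary 3.1** *Fix $\alpha$ with $\rho<\alpha<0.398$. Instances of density at least $\alpha$ with sufficiently many clusters have optimum 0 or 1, and deciding whether it is 0 is NP-complete.*

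*Proof* The first assertion is Theorem 3.1. For the second, take an instance $G_0$ of the Hamiltonian path problem, with singleton clusters. Combine it with the graph of Proposition 3.2 as in the proof of Proposition 3.1. □

## 4 Properties of Dense Clustered Graphs

From now on $\alpha\in\{\rho,4/9\}$ and, after rescaling $\varepsilon$, we assume $d(G)\ge\alpha+5\varepsilon$. We choose constants from right to left so that
$$1/k\ll1/m\ll\xi\ll\gamma_1\ll\gamma_2\ll\dots\ll\gamma_7\ll\varepsilon .$$
A quantity is *bounded* if it has a bound independent of $k$ and $G$.

### 4.1 Samples and Components

In every cluster $V_j$ we choose a list $\Omega_j$ of $m$ vertices, called *samples*. Repeated vertices count as different samples, which is harmless for rainbow subgraphs. We also partition a set $\mathcal K$ of at least $(1-\xi)k$ clusters into a bounded number $M\ge1/\xi$ of *blocks*, each with $n$ clusters. Only samples of clusters in $\mathcal K$ are used.

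For $1\le\sigma\le m$, the $\sigma$th samples of the clusters of a block form a *cell*. Recall that two sets form a *$\xi$-regular* pair if any two subsets of relative size at least $\xi$ have density within $\xi$ of that of the pair. The *reduced graph* $R$ has the cells as vertices. Two cells of different blocks are adjacent if they form a $\xi$-regular pair of density at least $\varepsilon$.

A *component* is a connected component of $R$, also viewed as a set of samples. It is *nontrivial* if it has an edge. Its *share* $w_C(j)$ is the fraction of $\Omega_j$ lying in it. Let $\delta_C(i,j)$ be the number of edges of $C$ between cells of the blocks of $i$ and $j$, divided by $m^2$. For $I,J\subseteq\mathcal K$, let $w_C(I)$ and $\delta_C(I,J)$ be the averages over $I$ and $I\times J$. Then
$$\delta_C(I,J)\le w_C(I)\,w_C(J).$$
We write $\delta_{\mathcal C}$ for the sum over a family $\mathcal C$ of components, and $\delta$ for the sum over all components.

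A set $I\subseteq\mathcal K$ is *large* if $|I|\ge\gamma_1k$. A *weighting* is a probability distribution $\nu$ on $\mathcal K$ with all $\nu_j\le1/(\gamma_1k)$. It gives weight $\nu_j/m$ to each sample in $\Omega_j$. The *$\nu$-degree* of a vertex $x$ of $G$ is $\nu(N(x))$, where $N(x)$ is the set of samples adjacent to $x$.

**Lemma 4.1** *The samples and blocks can be chosen so that*
$$\delta(I,J)\ge\alpha+2\varepsilon\quad\text{for all large }I,J,\tag{1}$$
$$\frac1{|V_i|}\sum_{x\in V_i}\nu(N(x))\ge\alpha+2\varepsilon\quad\text{for all }1\le i\le k\text{ and all weightings }\nu.\tag{2}$$

*Proof* Choose the samples uniformly and independently. For $i\ne j$, the densities of $(\Omega_i,\Omega_j)$ and $(V_i,\Omega_j)$ have mean at least $\alpha+5\varepsilon$ and variance at most $1/m$. Each is below $\alpha+4\varepsilon$ with probability at most $1/(m\varepsilon^2)$. For fixed $i$, the densities of the second kind are independent. By the Markov and Chernoff inequalities, some choice has at most $\xi k^2$ failures of the first kind and, for every $i$, at most $\xi k$ of the second. This gives (2).

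Color each pair $i<j$ by the adjacency matrix of $(\Omega_i,\Omega_j)$. Apply the many-color regularity lemma [9], refining a partition of the indices into short intervals. We obtain blocks such that, for all but $\xi M^2$ pairs of blocks, all pairs of cells are $\xi$-regular. Ignoring pairs of cells of density below $\varepsilon$ costs at most $\varepsilon$ in density. Hence $\delta(i,j)\ge\alpha+3\varepsilon-\sqrt\xi$ for all but $O(\sqrt\xi)k^2$ pairs, and (1) follows. □

**Lemma 4.2** *Let $D_0,\dots,D_l$ be a walk of bounded length in $R$, and let $A_i\subseteq D_i$ have size at least $\gamma_1n$. Then $G$ has a rainbow path $y_0\dots y_l$ with $y_i\in A_i$.*

*Proof* Choose the $y_i$ in order, each in a new cluster and, for $i<l$, with at least $(\varepsilon-\xi)|A_{i+1}|$ neighbors in $A_{i+1}$. The last requirement excludes at most $\xi n$ candidates. □

### 4.2 Spanning Families

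**Definition 4.1** Let $\mathcal Z\subseteq\mathcal K$ contain at least half of each block. A family $\mathcal C$ of nontrivial components is *$(\gamma,c)$-spanning on $\mathcal Z$* if $\delta_{\mathcal C}(I,J)\ge c$ for all $I,J\subseteq\mathcal Z$, not necessarily disjoint, with
$$|I|,|J|\ge\gamma k\quad\text{and}\quad|I|+|J|\ge|\mathcal Z|-ck.$$
When $\mathcal Z$ is not mentioned, it is $\mathcal K$.

The following lemma is proved in the Appendix. In its statement, only neighbors that are samples of clusters in $\mathcal Z$ are counted.

**Lemma 4.3** *Let $\gamma_1\le\gamma\ll c\le\varepsilon$, and let $\mathcal C$ be $(\gamma,c)$-spanning on $\mathcal Z$. Let $S$ be a rainbow tree meeting all clusters of $\mathcal K\setminus\mathcal Z$ and a bounded number of clusters of $\mathcal Z$, and let $z$ be a vertex of $S$. Suppose that every $C\in\mathcal C$ has a root in $S$, meaning a chosen vertex with at least $cn$ neighbors in some cell of $C$. Suppose also that every cluster missed by $S$ contains a vertex with*

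*(a) at least $ckm$ neighbors in one member of $\mathcal C$, or*

*(b) at least $ckm$ neighbors in common with $z$.*

*Then $S$ extends to a gst by adding one pendant path at the root of each $C\in\mathcal C$, and some pendant paths at $z$. The latter are not needed if (a) always holds.*

### 4.3 Heavy Components

**Lemma 4.4** *If $x,y,z$ are probability vectors in $\mathbb R^3$ with $x_1,y_2,z_3\ge\rho$, then one of $x\cdot y$, $x\cdot z$, $y\cdot z$ is at most $\rho$.*

*Proof* By symmetry, the largest of the nine entries is $t=w_2$ for some $w\in\{x,y,z\}$. Suppose that $x_3>x_2$. Then $w\ne x$, and $x_2$ is the smallest entry of $x$. Let $a\ge b$ be the other two, and put $s=\min\{t,1-t\}$. We have
$$x\cdot w\le b+(a-b)s-(b-x_2)t.$$
After substituting $x_2=1-a-b$, the coefficient of $b$ is $1-s-2t\le0$. Since $b\ge(1-a)/2$ and $t\ge a$,
$$x\cdot w\le\frac{1-a}2+\frac{3a-1}2\min\Big\{\frac12,1-a\Big\}\le\frac38<\rho.$$

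We may thus assume $x_2\ge x_3$ and, likewise, $z_2\ge z_1$. Then $x$ is a convex combination of $(1,0,0)$, $(\rho,\varphi,0)$ and $(\rho,\varphi/2,\varphi/2)$, and $z$ is a convex combination of their reversals. The products of these points are $0$, $\varphi/2$, $\varphi^2$ and $\rho\varphi+\varphi^2/4$. Hence $x\cdot z\le\rho$. □

**Definition 4.2** A component is *heavy* if its share on some large set is at least $\alpha$.

By (1), on every large set some component has share at least $\alpha$. If $P$ and $Q$ are distinct heavy components, then (1) and Lemma 4.4 show that all other components together have share less than $\rho$ on every large set. So there are at most two heavy components. We call them $P$ and $Q$, with $Q=\emptyset$ if there is only one.

Write $p_I,q_I$ for their shares on $I$, put $r_I=1-p_I-q_I$, and let
$$X=\{j\in\mathcal K:q_j<\alpha\},\qquad Y=\{j\in\mathcal K:p_j<\alpha\}.$$
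These are unions of blocks. The set $X\cap Y$ is not large, and if $Y$ is large then $Q\ne\emptyset$. When $Q\neq\emptyset$, the next two lemmas also hold with $(P,X)$ and $(Q,Y)$ exchanged.

**Lemma 4.5** *Let $I,J$ be large. If $I\subseteq X$, or if both $I$ and $J$ avoid $Y$, then $\delta_P(I,J)\ge2\varepsilon$.*

*Proof* The other components contribute at most $\max_{C\ne P}w_C(I)<\alpha$ to (1) in the first case, and at most $(1-\alpha)^2\le\alpha$ in the second. □

**Lemma 4.6** *If $\mathcal Z$ contains at least half of each block and $|X\cap\mathcal Z|>|Y\cap\mathcal Z|+3\gamma_2k$, then $\{P\}$ is $(\gamma_1,\gamma_2^3)$-spanning on $\mathcal Z$.*

*Proof* Let $I,J$ violate the definition. Lemma 4.5 shows that both have fewer than $\gamma_2k$ elements in $X$, and that one of them, say $I$, has fewer than $\gamma_2k$ outside $Y$. Therefore
$$|I\cap Y|+|J\setminus X|\ge|\mathcal Z|-3\gamma_2k,\tag{3}$$
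contrary to the hypothesis. □

**Lemma 4.7** *After possibly exchanging $P$ and $Q$, one of the following holds.*

*(A) $\{P\}$ is $(\gamma_1,\gamma_2^3)$-spanning or $(2\gamma_4,\gamma_5)$-spanning, and $|Y|\le0.6k$.*

*(B) $|X|,|Y|\ge\gamma_4k$, $\ \big||X|-|Y|\big|\le4\gamma_2k$, $\ \delta_P(Y,Y)\le\varepsilon$ and $\delta_Q(X,X)\le\varepsilon$.*

*Proof* We may assume $|X|\ge|Y|$. Note that $|X|+|Y|\le(1+\gamma_1)k$. If $|Y|\le\gamma_4k$, Lemma 4.5 gives $\delta_P(I,J)\ge\varepsilon/2$ whenever $|I|,|J|\ge2\gamma_4k$, so (A) holds. If $|X|>|Y|+4\gamma_2k$, then (A) follows from Lemma 4.6.

Otherwise the size conditions of (B) hold, and $|X|,|Y|\le0.6k$. If $\{P\}$ is not $(\gamma_1,\gamma_2^3)$-spanning, take a violating pair $I,J$ satisfying (3) with $\mathcal Z=\mathcal K$. Since $|Y|+|\mathcal K\setminus X|\le|\mathcal K|+4\gamma_2k$, the set $I\cap J$ contains all but $8\gamma_2k$ elements of $Y$. Hence
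$$\delta_P(Y,Y)\le(\gamma_2^3+16\gamma_2)/\gamma_4^2\le\varepsilon.$$
The same argument applies to $Q$. □

## 5 Analysis of the Thresholds

### 5.1 The Balanced Case

**Proposition 5.1** *If (B) holds, then $\alpha=\rho$ and $b(G)\le1$.*

*Proof* Write $(p,q,r)=(p_X,q_X,r_X)$ and $(p',q',r')=(p_Y,q_Y,r_Y)$. Then $q,p'<\alpha\le p,q'$ and $r,r'<\rho$. By (1),
$$p^2+r^2>\alpha,\qquad q'^2+r'^2>\alpha,\qquad pp'+qq'+rr'>\alpha.\tag{4}$$
If $r>q$, the last sum is at most $\alpha p+\alpha q+(1-2\alpha)r\le\alpha$. Thus $r\le q$.

If $\alpha=4/9$, the first two inequalities give $q,p'<1/3$. Then
$$pp'+qq'+rr'\le(1-q)p'+q(1-p')\le4/9,$$
a contradiction. Hence $\alpha=\rho$.

Suppose first that every cluster has a vertex with at least $\gamma_3km$ neighbors in $P$. Since $\delta_P(X,Y)\ge2\varepsilon$, some sample $z$ of a cluster in $X$ has at least $\varepsilon^2|Y|m$ neighbors in $P$ that belong to clusters of $Y$. Take a rainbow star $S$ with center $z$ and $\lceil8\gamma_2k\rceil$ leaves in clusters of $Y\setminus X$, using at most half of each block. Obtain $\mathcal Z$ from $\mathcal K$ by removing the clusters of the leaves. Lemmas 4.6 and 4.3, with root $z$, give $b(G)\le1$. The same argument applies to $Q$.

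Otherwise there are clusters $U$ and $B$ in which no vertex has $\gamma_3km$ neighbors in $P$ and in $Q$, respectively. From (4) and $r\le q$ we get $\rho p+\varphi q>\rho$. So $q>\varphi(1-p)$ and $r<\rho(1-p)$. Now $p^2+\rho^2(1-p)^2>\rho$, which forces $p>0.59$.

Let $x$ be the fraction of vertices of $U$ with at least $\gamma_3km$ neighbors in $Q$. The uniform weighting on $X$ in (2) gives $\rho<1-p-(1-x)q$. Hence $q>\varphi\rho>0.23$ and $1-x<(\varphi-0.59)/0.23<1/8$. In particular $U\ne B$. Symmetrically, more than $7/8$ of the vertices of $B$ have at least $\gamma_3km$ neighbors in $P$. By Remark 2.1, an edge $S$ joins these two sets.

Since $r_I<\rho$ on every large $I$, (1) shows that $\{P,Q\}$ is $(\gamma_1,\gamma_3)$-spanning, and (2) shows that every cluster satisfies condition (a) of Lemma 4.3. With the ends of $S$ as roots, the lemma gives $b(G)=0$. □

From now on we assume (A). Let $\mathcal U$ be the set of clusters in which no vertex has $\gamma_5km$ neighbors in $P$. If $\mathcal U=\emptyset$, Lemma 4.3 with a single vertex as $S$ gives $b(G)=0$. So assume $\mathcal U\neq\emptyset$, and put
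$$T=\{j\in\mathcal K:\alpha\le p_j\le1-\alpha-\varepsilon\}.$$
Fewer than $\gamma_6k$ clusters have $p_j>1-\alpha-\varepsilon$, since otherwise the uniform weighting on them would violate (2) for a cluster of $\mathcal U$. Thus
$$|\mathcal K\setminus(T\cup Y)|<\gamma_6k,\qquad|T|\ge k/3.\tag{5}$$

### 5.2 One Branch Vertex

Let $\alpha=\rho$ and $\mu=\gamma_7$. For $j\in T$ put $\eta_j=\varphi-p_j\in[\varepsilon,\varphi^3]$. Let $\nu$ be the weighting on $T$ proportional to $1/\eta_j$, so that $\nu_j\le1/(\varepsilon k)$. Set
$$p=\nu(P)\ge\rho,\qquad\eta=\varphi-p=\frac{|T|}{\sum_{j\in T}1/\eta_j},\qquad f(x)=\nu(N(x)\setminus P).$$
The next lemma is the reason for this choice of weights.

**Lemma 5.1** *Let $f(z)\ge\rho-\eta/4$. Let $\mathcal C$ consist of the nontrivial components other than $P$ in some cell of which $z$ has at least $\mu n$ neighbors. Then $\mathcal C$ is $(2\gamma_6,\varepsilon\mu)$-spanning.*

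*Proof* Let $F$ be the union of the nontrivial components outside $\mathcal C\cup\{P\}$, and let $e_j$ be its share. Then $\nu(F)\le1-p-f(z)+\mu\le1.26\eta$, that is,
$$\sum_{j\in T}e_j/\eta_j\le1.26|T|.\tag{6}$$
Put $T_1=\{j\in T:e_j\le\eta_j/\varphi\}$ and $T_2=\{j\in T:e_j\le\eta_j/\rho\}$. By (6), $T_1$ is large. For nonempty $I\subseteq T_1$, the averages over $I$ satisfy
$$e_I\le\rho\le p_I,\qquad\varphi p_I+\rho e_I\le\varphi(p_I+\eta_I)=\rho.\tag{7}$$

If $Q\ne\emptyset$, then $Q\in\mathcal C$. Indeed, suppose $Q\subseteq F$, take $I=T_1$, and take a large $L$ with $q_L\ge\rho$. Since $q_I\le e_I$ and $r_I<\rho$, (7) gives $\delta(I,L)\le\rho e_I+\varphi p_I\le\rho$, contrary to (1). In particular, no component in $F$ is heavy.

We now have $\delta_{\mathcal C}(I,J)\ge2\varepsilon$ for large $I,J$ in each of the following cases.

- If $I\subseteq Y$, this is Lemma 4.5 for $Q$.
- If $I\subseteq T_1$ and $J\subseteq T\cup Y$, then $p_J\le\varphi$. By (7), $P$ and $F$ contribute at most $p_Ip_J+e_I(1-p_J)\le\rho$ to (1).
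- If $I=J\subseteq T_2$, they contribute at most $p_I^2+\rho e_I\le p_I^2+\eta_I\le\rho$, because $\varphi+p_I\ge1$.

Suppose that $I,J$ violate the spanning condition. By these cases and (5), each of $I\cap(T_1\cup Y)$, $J\cap(T_1\cup Y)$ and $I\cap J\cap T_2$ has fewer than $k/1000$ elements. A cluster of $T\setminus T_1$ contributes more than $1/(2\rho)$ to the sum in (6), and a cluster of $T\setminus T_2$ more than twice that. So the sum is at least
$$\frac{|I|+|J|-2\gamma_6k-0.003k}{2\rho}>1.3k,$$
a contradiction. □

**Proof of Theorem 3.1** Suppose that $b(G)>1$. Say that $x$ *meets* a set $A$ of samples if $\nu(N(x)\cap A)\ge\mu$, and that $x,y$ are *linked* if $x$ meets $N(y)$. No vertex in a cluster of $\mathcal U$ meets $P$. By (A) and Lemmas 4.3 and 5.1, there is no bounded rainbow spider $S$, with center $z$, of either of the following kinds.

- **(S1)** The center or a leaf of $S$ meets $P$, and every cluster of $\mathcal U$ missed by $S$ has a vertex linked with $z$.
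- **(S2)** $f(z)\ge\rho-\eta/4$, and every cluster missed by $S$ has a vertex linked with $z$.

Call two vertices *joined* if they are adjacent, or their common neighbors have weight at least $\mu/2$, or each has neighbors of total weight at least $\mu/2$ in $P$. Joined vertices in different clusters are connected by a bounded rainbow path whose interior avoids any prescribed bounded set of clusters; in the third case this is Lemma 4.2. Joined pairs may therefore be used as edges when building $S$.

A *core vertex* is a vertex $x$ in a cluster of $\mathcal U$ with $f(x)\ge1/3$. By (2), every cluster of $\mathcal U$ contains one. Any two are linked, since $1-p\le\varphi<2/3$. By (S1) we obtain the following.

- **(N)** No bounded sequence of successively joined vertices in distinct clusters leads from a core vertex to a vertex meeting $P$.

For a core vertex $x$, let $\mathcal B(x)$ be the set of clusters with no vertex linked with $x$. It is disjoint from $\mathcal U$. Let $u$ maximize $f$ over all clusters of $\mathcal U$, and write
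$$g=f(u)=\rho+\tau,\qquad0<\tau\le\eta.$$
By (S2), $\mathcal B(u)\ne\emptyset$. Since $1-p-g<\rho$, (2) shows that each cluster of $\mathcal B(u)$ has a vertex meeting $P$. Among all vertices meeting $P$, choose $v$ to maximize
$$\tilde p=\nu(\tilde P),\qquad\text{where }\tilde P=P\cup(N(v)\setminus N(u)).$$
Then $\rho\le\tilde p\le1-g$, and $v$ is joined to every vertex meeting $\tilde P$.

The upper bounds on $\nu$-degrees below hold up to an additive term $3\mu$, which we omit. They are used only to bound the average over a cluster, and by (2) the resulting bound exceeds $\rho$ even without that term. For example, a vertex meeting $P$ is not linked with $u$ by (N), so its $\nu$-degree is at most $\tilde p$.

Call a cluster outside $\mathcal U$ *dominant* if more than a fraction $\varphi$ of its vertices meet $\tilde P$. By Remark 2.1, those vertices send an edge to every other cluster.

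*Claim 1. If $x$ is a core vertex and $f(x)\ge\varphi(1-g)$, then every cluster of $\mathcal B(x)$ is dominant.*

In such a cluster, a vertex not meeting $P$ has $\nu$-degree at most $1-p-f(x)<\rho$. So all its vertices have $\nu$-degree at most $\tilde p$. Since $x$ is not linked with $v$, those not meeting $\tilde P$ have $\nu$-degree at most $1-\tilde p-f(x)$. If the cluster were not dominant, the average would be at most
$$\varphi\tilde p+\rho(1-\tilde p-f(x))=\rho+\rho(\varphi\tilde p-f(x))\le\rho.$$

*Claim 2. If $x$ is a core vertex and $f(x)\ge g/\varphi-p$, then more than a fraction $\varphi$ of every cluster of $\mathcal U$ is linked with $x$.*

Otherwise the average $\nu$-degree in that cluster is at most $\varphi g+\rho(1-p-f(x))\le\rho$.

Both claims apply to $u$, because $\rho<g\le\varphi$ and $p\ge\varphi^2$.

*Claim 3. $|\mathcal B(u)|\le2$.*

Otherwise choose $B_1,B_2\in\mathcal B(u)$ not containing $v$. Let $\mathcal U'$ consist of the clusters of $\mathcal U$ with no vertex linked with $v$. If $|\mathcal U'|\le2$, these clusters can be reached from $v$ by separate legs through the dominant clusters $B_1,B_2$, which gives (S1). So we can choose $U_1,U_2\in\mathcal U'$ not containing $u$. We count the edges between these two pairs of clusters. McGuigan [8, Lemma 2.3] uses a four-cluster argument of this kind at density above $1/2$.

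Let $U_i^+\subseteq U_i$ consist of the vertices linked with $u$, and $B_j^+\subseteq B_j$ of those meeting $\tilde P$. Their relative sizes $x_i,y_j$ exceed $\varphi$. With $r=1-\tilde p-g\in[0,\varphi^3]$, (2) gives
$$x_ig+(1-x_i)r>\rho,\qquad y_j\tilde p+(1-y_j)r>\rho.$$
Thus $s=1/x_i+1/y_j$ satisfies $s<(1-3r)/(\rho-r)\le1/\rho$. Since $1/(x_iy_j)\ge s-1$,
$$x_i+y_j-2x_iy_j\le\frac{s-2}{s-1}<\frac{1-2\rho}{1-\rho}=\rho.\tag{8}$$

By (N), no edge joins $U_i^+$ to $B_j^+$. Let $a_{ij}\le1-x_i$ be the fraction of $U_i$ with a neighbor in $B_j^+$, and $b_{ij}\le1-y_j$ the fraction of $B_j$ with a neighbor in $U_i^+$. Put $i'=3-i$ and $j'=3-j$. An edge between the sets counted by $a_{ij'}$ and $b_{i'j}$ would give a sequence through $u,U_{i'}^+,B_j,U_i,B_{j'}^+,v$, contrary to (N). So the density between $U_i$ and $B_j$ is at most
$$x_ib_{ij}+y_ja_{ij}+(1-x_i)(1-y_j)-a_{ij'}b_{i'j}.$$
Sum over the four pairs. Each variable $a_{ij}$ or $b_{ij}$ occurs once with a coefficient above $1/2$, and once in a subtracted product whose other factor is below $1/2$. The sum is therefore largest at $a_{ij}=1-x_i$ and $b_{ij}=1-y_j$, where (8) makes it less than $4\rho$. This contradiction proves Claim 3.

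Put $\ell=|\mathcal U|$. If $\ell>|\mathcal B(u)|$, Claim 2 and Remark 2.1 let us reach the clusters of $\mathcal B(u)$ from $u$ through different clusters of $\mathcal U$ not containing $u$. This gives (S2). Hence $\ell\le|\mathcal B(u)|\le2$. If there were more than $\ell$ dominant clusters, then $\ell$ of them would avoid $v$, and legs from $v$ through them would give (S1). Thus there are exactly $\ell$ dominant clusters, and they form $\mathcal B(u)$.

Suppose that, for all $U\in\mathcal U$ and $B\in\mathcal B(u)$, some vertex of $B$ meeting $P$ has a neighbor in $U$. Choose $\ell$ such edges matching $\mathcal B(u)$ with $\mathcal U$. Their ends that meet $P$ are joined, and taking one of these as the center gives (S1).

So there are $U\in\mathcal U$ and $B\in\mathcal B(u)$ for which no such edge exists. We use them to choose a new center. Let $s$ be the fraction of $B$ not meeting $P$, and let $t$ be the fraction of $U$ with a neighbor in $B$. Then $st>\rho$, and (2) for $B$ gives $\rho<1-g-sp$. Consequently
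$$0\le\lambda:=\frac1t-1<\frac{\varphi-g}{\rho p}-1=\frac{\rho\eta-\tau}{\rho p}.$$
Let $x$ maximize $f$ among the vertices of $U$ with a neighbor in $B$. By (2), $tf(x)+(1-t)g>\rho$, so $f(x)>\rho-\tau\lambda$.

Using $p\ge\rho$, $\ \tau<\rho\eta$ and $\eta/p\le\varphi$, we get
$$\tau\lambda\le\frac{\eta^2}4,\qquad\lambda\le\varphi,\qquad\tau\lambda\le\frac{\rho\eta-\tau}{\varphi}.$$
The first inequality shows that $x$ is a core vertex with $f(x)\ge\rho-\eta/4$. The second gives $f(x)\ge\rho-\varphi\tau=\varphi(1-g)$. The third, together with $\eta\le\varphi^3$, gives
$$f(x)\ge\rho-\varphi\eta+\tau/\varphi\ge\eta+\tau/\varphi=g/\varphi-p.$$

Claims 1 and 2 therefore apply to $x$, and in particular $\mathcal B(x)\subseteq\mathcal B(u)$. The cluster $B$ is reached from $x$ by an edge. If $\ell=2$, the other cluster of $\mathcal B(u)$ is reached through the other cluster of $\mathcal U$, by Claim 2. This is a spider of kind (S2), a contradiction. □

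### 5.3 No Branch Vertex

**Proof of Theorem 3.2** Let $\alpha=4/9$. For large $I,J\subseteq T$ we have $p_I,p_J\in[4/9,5/9]$. By (1), the components other than $P$ contribute at least
$$\frac49+2\varepsilon-p_Ip_J\ge\frac12(1-p_I)(1-p_J)+2\varepsilon,$$
where the inequality is checked at the four corners. Two probability vectors with product above $1/2$ have a common coordinate in which both exceed $1/2$. Taking $J=T$, we find a single component $Q'\ne P$ with $w_{Q'}(I)>(1-p_I)/2$ for every large $I\subseteq T$. It follows that $\delta_{Q'}(I,J)\ge2\varepsilon$ for all large $I,J\subseteq T$.

If $Y$ is large, then $Q'=Q$. Otherwise $q_T<(1-p_T)/2$, while $q_Y\ge4/9$ and $P$ has the largest share on $T$. This would give
$$\delta(T,Y)\le\frac49\cdot\frac{1-p_T}2+\frac59p_T\le\frac{11}{27}<\frac49.$$
By (5) and Lemma 4.5, the family $\{Q'\}$ is therefore $(4\gamma_6,\gamma_7)$-spanning. If every cluster has a vertex with at least $\gamma_7km$ neighbors in $Q'$, Lemma 4.3 gives $b(G)=0$. So let $B$ be a cluster with no such vertex, and let $U\in\mathcal U$.

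Let $p,q,r$ be the shares on $T$ of $P$, of $Q'$ and of the rest. Then $r<q$ and $p^2+q^2+r^2>4/9$. If $r\ge1/9$, this sum is at most $p^2+(8/9-p)^2+1/81\le35/81$. Hence $r<1/9$. By (2), every cluster has a vertex with at least $\gamma_7km$ neighbors in $P$ or in $Q'$.

Let $x$ be the fraction of $U$ with at least $\gamma_7km$ neighbors in $Q'$, and $y$ the fraction of $B$ with that many in $P$. The uniform weighting on $T$ gives $xq+r>4/9$ and $yp+r>4/9$. In particular $U\ne B$, and
$$xy>\frac{(4/9-r)^2}{pq}\ge4\Big(\frac{4/9-r}{1-r}\Big)^2\ge\frac9{16}>\frac59.$$
By Remark 2.1, an edge $S$ joins the two sets. Lemma 4.3, applied to $\{P,Q'\}$ with the ends of $S$ as roots, gives $b(G)=0$. □

## 6 Conclusions

For fixed density and sufficiently many clusters, the worst case of the GMBV problem changes abruptly at $(3-\sqrt5)/2$. Below this value, dense instances reproduce arbitrary ones. Above it, every instance is feasible and has optimum at most one. The last branch vertex can be necessary up to density $0.398$, and is never necessary above $4/9$.

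The threshold for optimum zero remains open within this interval. Our proofs use the regularity lemma, so $k_0$ is very large. It would be useful to know whether $d(G)\ge(3-\sqrt5)/2$ implies $b(G)\le1$ for every $k$, which would strengthen the second part of [6, Conjecture 1.9].

## Appendix

We prove Lemma 4.3 by adapting the connected matching method of Łuczak [10]. We use the following case of the Blow-up Lemma [11].

**Theorem A.1** *For every $d>0$ there is $\xi'>0$ such that, for large $N$, a $\xi'$-regular pair with $N$ vertices on each side and minimum degree at least $dN$ has a Hamiltonian path between any two vertices on opposite sides.*

**Proof of Lemma 4.3**

*Step 1: groups.* Within each block, divide the clusters of $\mathcal Z$ into *groups* of size $n'=\lfloor\gamma n\rfloor$, leaving at most $\gamma k$ clusters in total. Discard the groups $g$ with $\delta_{\mathcal C}(g,\mathcal Z)<c$. By the spanning condition, they contain fewer than $\gamma k$ clusters. Discard one more group if necessary to make their number even. Let $H$ be the graph on the remaining groups in which $g,g'$ are adjacent if $\delta_{\mathcal C}(g,g')>0$.

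Replace each group $g$ by $b_g\ge1$ copies, where $\max b_g\le(1+c/10)\min b_g$ and $N=\sum b_g$ is even. We claim that the resulting graph $H'$ has a perfect matching.

Its minimum degree is at least $cN/2$. By the spanning condition, an edge joins any two vertex sets $I,J$ with $|I|,|J|\ge5\gamma N$ and $|I|+|J|\ge(1-c/4)N$. If the claim fails, Tutte's theorem gives a set $W$ such that $H'-W$ has at least $|W|+2$ connected components.

If $|W|\le cN/4$, each of them has at least $cN/4$ vertices. Taking one as $I$ and the others as $J$ gives a contradiction. Suppose that $|W|>cN/4$. Vertices coming from one block have equal neighborhoods, so at most $M\le3\gamma N$ components of $H'-W$ have an edge. Take the isolated vertices as $I$ and all of $H'-W$ as $J$. Then $|I|\ge|W|-M$ and $|I|+|J|\ge N-M$, again a contradiction. The claim follows.

*Step 2: main pairs.* Take a perfect matching of $H$. For each matched pair of groups, choose an edge of a member of $\mathcal C$ between cells of their blocks. The restrictions of these cells to the two groups form a *main pair*. By regularity, after removing $\lceil\sqrt\xi n'\rceil$ suitable clusters from each group, every main pair has minimum degree at least $\varepsilon n'/2$.

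A *piece* is the restriction of a cell to one of the reduced groups. For an edge $DD'$ of $R$, a vertex of $D$ is *typical* if it is adjacent to at least a fraction $\varepsilon/2$ of every piece of $D'$, and symmetrically. At most $2\xi n/\gamma$ vertices of either cell are not typical. An edge of $G$ between typical vertices of $D$ and $D'$ is *open* for $DD'$.

*Step 3: exceptional clusters.* At most $5\gamma k$ clusters belong to no group and are missed by $S$. In each of them choose a vertex satisfying (a), if possible, and otherwise (b). Assign each vertex of kind (a) to a corresponding $C\in\mathcal C$.

On the vertices assigned to $C$, define a graph $\Gamma_C$ by joining those with at least $c^2km/5$ common neighbors. By inclusion–exclusion, $\Gamma_C$ has no independent set of size $\lceil2/c\rceil$. By Ramsey's theorem it can be partitioned into $o(k)$ cliques. Order each clique as a path, and call its first and last vertices *protected*. Concatenate these paths while two have adjacent ends. At most $\lceil2/c\rceil$ paths of $\Gamma_C$ remain, which we call *chains*. Deleting unprotected vertices from a chain leaves a path of $\Gamma_C$ with the same ends.

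The root of $C$ and every end of a chain have at least $cn$ neighbors in some cell of $C$. Since $C$ is connected and nontrivial, Lemma 4.2 gives bounded paths that lead from the root to the first chain, from each chain to the next, and onward from the last one. If there is no chain, take a single path from the root. We call the result the *route* of $C$.

Choose the underlying walks so that the route contains at least $2/\gamma$ open edges for every edge of $C$, and so that one route ends with an open edge for the cells of a main pair. All new vertices can be taken in distinct clusters of $\mathcal Z$ that avoid $S$ and the protected vertices, because $\mathcal Z$ contains half of every block. If such a cluster is exceptional, delete the vertex previously chosen in it.

Now insert a common neighbor between every two consecutive vertices of a chain, and connect every vertex of kind (b) to $z$ through a common neighbor. At most $5\gamma k$ choices are made, and each has candidates in at least $c^2k/5$ clusters. We can always choose an unused cluster in a group where fewer than $\sqrt\gamma n'$ clusters have been used, since the excluded clusters number $O(\sqrt\gamma)k$.

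We have obtained a rainbow tree of the required form that meets every cluster outside the groups. If the number of unused clusters is odd, extend the specified route by one vertex in a piece.

*Step 4: completion.* Each group has between $(1-3\sqrt\gamma)n'$ and $n'$ unused clusters. Put $n''=\lfloor(1-\gamma^{1/3})n'\rfloor$, and write this number as $n''+b_g$. The numbers $b_g$ satisfy the conditions of Step 1, so the corresponding graph $H'$ has a perfect matching.

For each matching edge, with groups $g,g'$, choose an edge $DD'$ of a member of $\mathcal C$ between their blocks. Take an open edge $yy'$ on its route, with $y\in D$ and $y'\in D'$. At most $2\gamma^{1/3}n'$ clusters of any group are used at this stage. Hence $y$ has at least $\varepsilon n'/4$ unused typical neighbors in the piece of $D'$ on $g'$, and so does $y'$ in the piece of $D$ on $g$. By regularity, an edge $w'w$ joins these two sets. Replace $yy'$ by the path $yw'wy'$, whose edges are again open.

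After these replacements, every group has exactly $n''$ unused clusters. The unused part of each main pair is $\sqrt\xi$-regular and has minimum degree at least $\varepsilon n'/4$. At most $2/\gamma$ main pairs share an edge of $R$, so each can be given its own open edge $yy'$. By Theorem A.1, replace this edge by a path from $y$ to $y'$ through the whole unused part of the pair. These operations only lengthen the routes, and the resulting tree is the required *gst*. □
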